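# Consistency and Global Optimality of the Splitting Method for Support Vector Machine with Nonconvex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a support vector machine with a nonconvex loss, the splitting method is known to converge to a stationary point. We determine when the computed function is a good classifier. For a class of Lipschitz margin losses and the initial value zero, three properties are equivalent: the method is asymptotically globally optimal; it is Bayes consistent; and the loss is differentiable at zero and the first positive critical point of each conditional risk is a global minimizer. The first two properties refer to all universal kernels and all distributions with a unique Bayes rule. With the sigmoid loss the method is consistent for every distribution, while gradient descent on the same objective from the same initial value is not.

## 1 Introduction

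A support vector machine (SVM) minimizes a regularized empirical risk over a reproducing kernel Hilbert space (RKHS). Nonconvex losses are used because they limit the influence of outliers. For these losses, the statistical theory and the algorithmic theory concern different functions. Consistency and learning rates are proved for a global minimizer (see [4, 5, 17, 20]), whereas algorithms are proved to reach a stationary point or a local minimizer.

Mo and Ye [15] show that a splitting method based on the alternating direction method of multipliers (ADMM) converges to a stationary point for lower semi-continuous subanalytic losses. They propose random restarts, since this point need not be a minimizer. The ADMM results in [11, 19, 21] are also local. Statistical guarantees for stationary points exist in finite-dimensional models under conditions on the distribution (see [6, 12, 14]). We know of no earlier characterization of the nonconvex losses for which the function computed by the splitting method learns.

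Theorem 4.1 gives such a characterization. If the loss satisfies an explicit one-dimensional condition, then a single run from zero has an objective value that approaches the global minimum, and a classification error that approaches the Bayes risk. This holds for the unmodified method of [15] under the penalty condition used there. It covers the sigmoid loss and the logarithmic loss $L_3$ of [15]. If the condition fails, then the method is inconsistent for some kernel and distribution, although the global minimizer is consistent. This happens for the piecewise linear loss $L_2$ of [15].

The positive result is a property of the algorithm, since the objective can have bad stationary points that attract gradient descent. We show that, for large samples, the splitting method runs a separate one-dimensional descent on the conditional risk at each input. For the converse, we construct kernels through which a set of very small probability eventually changes the classifier on a set of fixed probability.

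Several ideas come from earlier work. The interpretation of ADMM as a preconditioned gradient flow appears in [9]. Our comparison argument follows the theory of evolution variational inequalities [1, 2]. The descent functions are those of [10, 15] and, for smooth losses, are related to [18]. The barrier in Lemma 4.4 is modelled on travelling fronts for bistable equations [8].

Section 2 fixes the notation, and Section 3 recalls the method and proves a descent inequality. Section 4 contains the main theorem. Section 5 applies it to particular losses and compares the method with gradient descent.

## 2 Notations and Preliminaries

Let $X\subseteq\mathbb R^d$ be compact. Throughout, $K$ is a continuous kernel on $X$ with $K(x,x)\le1$. It is *universal*, that is, its RKHS $\mathcal H$ is dense in $C(X)$. The data $(x_i,y_i)$, $i=1,\dots,N$, are independent with law $P$ on $X\times\{\pm1\}$, and $m(x)=\mathbb E[y\mid x]$. The matrix $A=(K(x_i,x_j))$ is invertible when the $x_i$ are distinct.

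We write $\mathbb E_N$ for the sample mean and put $\langle a,a'\rangle_N=\frac1N\sum_ia_ia_i'$, with norm $\|\cdot\|_N$. In these expressions a function stands for its vector of values at the $x_i$.

For a $\Lambda$-Lipschitz loss $\phi:\mathbb R\to[0,\infty)$, the SVM is
$$
J^*=\min_{f\in\mathcal H}J(f),\qquad J(f)=\frac1N\sum_{i=1}^N\phi(y_if(x_i))+\lambda\|f\|_{\mathcal H}^2. \tag{2.1}
$$
We fix a sequence $\lambda=\lambda_N$ with $\lambda\to0$ and $N\lambda\to\infty$. For $m\in[-1,1]$, the conditional risk is
$$
Q_m(t)=\tfrac{1+m}2\phi(t)+\tfrac{1-m}2\phi(-t)=Q_0(t)-m\psi(t),\qquad \psi(t)=\tfrac12(\phi(-t)-\phi(t)).
$$
Thus $\phi(yt)=Q_y(t)$. Let $R(f)=\mathbb E\,\phi(yf(x))$ and $R^*=\mathbb E\inf_tQ_{m(x)}(t)$. A function $f$ predicts $+1$ where $f\ge0$ and $-1$ elsewhere. Its misclassification probability minus the Bayes risk is denoted by $\mathcal E(f)$.

We use two standard facts. First, $\phi$ is called *calibrated* if $\inf_{t\le0}Q_m(t)>\inf_tQ_m(t)$ for all $m\in(0,1]$. In that case $R(f_n)\to R^*$ implies $\mathcal E(f_n)\to0$ (see [4, Theorem 1]).

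Second, symmetrization, contraction and the Rademacher bound for RKHS balls (see [3]) give, for each fixed $C$,
$$
\mathbb E\sup_{\lambda\|f\|_{\mathcal H}^2\le C}\Big(|\mathbb E_N\phi(yf)-R(f)|+|\mathbb E_N[(y-m)\psi(f)]|\Big)=O\big((N\lambda)^{-1/2}\big). \tag{2.2}
$$
Since $\mathcal H$ is dense in $L^2(P_X)$, it follows that $J^*\to R^*$ in probability.

## 3 Splitting Method and Descent Inequality

We apply the method of [15] to Optimization (2.1), with the initial value zero.

**Algorithm 1.** Choose $\rho>0$ and put $\alpha^0=c^0=\gamma^0=0\in\mathbb R^N$ and $s^0=0$. For $k=0,1,\dots$:

1. For each $i$, choose $\alpha_i^{k+1}\in\operatorname{argmin}_t\ \frac1N\phi(y_it)+\frac\rho2\big(t-(Ac^k)_i+\gamma_i^k/\rho\big)^2$.
2. Solve $(2\lambda I+\rho A)c^{k+1}=\rho\alpha^{k+1}+\gamma^k$.
3. Put $\gamma^{k+1}=2\lambda c^{k+1}$ and $s^{k+1}=\sum_ic_i^{k+1}K(x_i,\cdot)$.

Let $\tau=1/(N\rho)$, and fix a sequence $\tau_N\to0$. A choice of $\rho$, which may depend on the data, is *admissible* if one of the following holds almost surely.

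- **(a)** $A$ is invertible and $\rho>4\lambda\|A^{-1}\|$.
- **(b)** $\phi$ has a Lipschitz derivative on $\mathbb R$ and $\tau\le\tau_N$.

Condition (a) is the condition of [15]. It implies $\tau<1/(4N\lambda)$, because $\|A^{-1}\|\ge1$. Hence $\tau\to0$ in both cases. Condition (b) does not involve $A$, and it allows distributions with atoms.

Put
$$
v^k=Ac^k,\quad u^k=\gamma^k/\rho,\quad r^k=\alpha^{k+1}-v^k,\quad e_k=\|r^k\|_N^2/\tau,\quad e_{-1}=0,
$$
and let $S=\rho A(2\lambda I+\rho A)^{-1}$, so that $0\preceq S\preceq I$. Steps 2 and 3 give
$$
v^{k+1}-v^k=Sr^k,\qquad u^{k+1}-u^k=(I-S)r^k=\alpha^{k+1}-v^{k+1}. \tag{3.1}
$$
The reproducing property gives
$$
\langle u^k,h\rangle_N=2\tau\lambda\langle s^k,h\rangle_{\mathcal H},\qquad h\in\mathcal H. \tag{3.2}
$$
Define $\xi^{k+1}=-(r^k+u^k)/\tau$. By step 1, $\xi_i^{k+1}$ is a Fréchet subgradient of $Q_{y_i}$ at $\alpha_i^{k+1}$. Hence $|\xi_i^{k+1}|\le\Lambda$, and
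$$
v^{k+1}-v^k=-\tau\xi^{k+1}-u^{k+1},\qquad \|u^{k+1}\|_N\le\tau\Lambda+\|r^k\|_N. \tag{3.3}
$$
We also note that $2\|r^k\|_N\le\tau+e_k$.

The next lemma shows that the method keeps a nearly optimal value once it has reached one.

**Lemma 3.1.** *There is a constant $C$, depending only on $\phi$, such that for all large $N$, all admissible $\rho$ and all $0\le j\le k$,*
$$
J(s^k)-J^*+\sum_{i\ge j}e_i\le C\big(J(s^j)-J^*+e_{j-1}+\tau\big). \tag{3.4}
$$
*In particular, after enlarging $C$,*
$$
\sup_k\lambda\|s^k\|_{\mathcal H}^2\le C,\qquad \sum_{i\ge0}e_i\le C. \tag{3.5}
$$

*Proof.* It suffices to find numbers $\Psi_k$ with
$$
\Psi_k\ge J^*,\qquad \Psi_k-\Psi_{k+1}\ge e_k/9,\qquad |\Psi_k-J(s^k)|\le C(\tau+e_{k-1}). \tag{3.6}
$$
Indeed, these give $\sum_{i\ge j}e_i\le9(\Psi_j-J^*)$ and $J(s^k)\le\Psi_j+C(\tau+e_{k-1})$, and (3.4) follows. Taking $j=0$ gives (3.5).

In case (a), take the augmented Lagrangian
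$$
\Psi_k=\mathbb E_N\phi(y\alpha^k)+\frac1{2\tau}\Big(\langle u^k,v^k\rangle_N+2\langle u^k,\alpha^k-v^k\rangle_N+\|\alpha^k-v^k\|_N^2\Big).
$$
Here $u^k=Gv^k$, where $G=(2\lambda/\rho)A^{-1}\preceq I/2$. The bracket is at least $\langle G\alpha^k,\alpha^k\rangle_N$. Thus $\Psi_k$ is at least the value of $J$ at the kernel interpolant of $\alpha^k$, and so $\Psi_k\ge J^*$.

As in [15, Lemma 4.2], step 1 does not increase the Lagrangian. Step 2 decreases it by at least $\|Sr^k\|_N^2/(2\tau)$, and step 3 increases it by $\|GSr^k\|_N^2/\tau$. Since $r^k=(I+G)Sr^k$, the net decrease is at least $e_k/9$. The last property in (3.6) follows from (3.1)–(3.3).

In case (b), take $\Psi_k=J(s^k)+e_k/2\ge J^*$. The derivative of the loss at $v^k$ differs from $\xi^{k+1}$ by at most $C\|r^k\|_N$ in norm. Hence (3.1) and (3.2) give
$$
\begin{aligned}
\tau\big(J(s^{k+1})-J(s^k)\big)&\le-\langle r^k,Sr^k\rangle_N+\tfrac12\langle(I-S)r^k,Sr^k\rangle_N+C\tau\|r^k\|_N^2\\
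&\le-\|Sr^k\|_N^2+C\tau\|r^k\|_N^2.
\end{aligned}
$$
Moreover,
$$
r^{k+1}=Sr^k+\tau(\xi^{k+1}-\xi^{k+2}),\qquad \alpha^{k+2}-\alpha^{k+1}=r^{k+1}-(I-S)r^k.
$$
For small $\tau$ these imply $\|r^{k+1}\|_N^2\le\|Sr^k\|_N^2+C\tau\|r^k\|_N^2$. Therefore $\Psi_k-\Psi_{k+1}\ge(\frac12-C\tau)e_k$ and $e_{k+1}\le Ce_k$. Since $e_0\le\Lambda^2\tau$, (3.6) holds. ∎

## 4 Consistency Analysis

In this section we characterize the losses for which Algorithm 1 learns. Let $b=\sup\{t:\phi(t)>\inf\phi\}$. For example, $b=1$ for the hinge loss and $b=\infty$ for the sigmoid loss.

**Assumption 4.1 (Loss Function).**

1. $\phi$ is Lipschitz and nonincreasing, and $b\in(0,\infty]$.
2. For some $\iota>0$, $\phi$ has a Lipschitz derivative on each of $(-b-\iota,0)$ and $(0,b)$.
3. $\phi'<0$ on $(0,b)$, and $\phi'(0+)\le\phi'(0-)<0$.

Neither convexity nor subanalyticity is assumed. For $m>0$, we have $Q_m(-t)=Q_m(t)+2m\psi(t)$, and $Q_m$ is nondecreasing on $[b,\infty)$. Hence
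$$
\inf_{\mathbb R}Q_m=\inf_{[0,b)}Q_m,\qquad m>0. \tag{4.1}
$$
Also, $\psi$ is positive and nondecreasing on $(0,\infty)$, so a minimizing sequence of $Q_m$ in $(-\infty,0]$ would have to tend to $0$. This is impossible because $Q_m'(0+)<0$. Thus every such loss is calibrated, and the global minimizer of (2.1) is always consistent.

**Theorem 4.1.** *Under Assumption 4.1, the following statements are equivalent. Statements (i) and (ii) are required for every $X$ and $K$, every $P$ with $P(m(x)=0)=0$, and every admissible $\rho$.*

*(i) $\limsup_{k\to\infty}J(s^k)-J^*\to0$ in probability as $N\to\infty$.*

*(ii) $\limsup_{k\to\infty}\mathcal E(s^k)\to0$ in probability as $N\to\infty$.*

*(iii) $\phi$ is differentiable at $0$, and for every $m\in(0,1)$ the smallest zero of $Q_m'$ in $(0,b)$, if there is one, is a global minimizer of $Q_m$.*

*If (iii) holds, then the upper limits may be replaced by suprema over $k\ge T_N/\tau$, for any $T_N\to\infty$. If also $\phi(t)+\phi(-t)\ge2\phi(0)$ for all $t$, then the restriction $P(m(x)=0)=0$ may be dropped.*

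*If (iii) fails, then there are a kernel and an atomless distribution for which (ii) fails for every admissible $\rho$.*

When the iterates converge, the proof gives the same conclusions for their limit. For a smooth loss satisfying (iii), the choice $\tau=1/T_N=(\log N)^{-1/2}$ shows that $\lceil\log N\rceil$ iterations suffice.

The proof uses four lemmas. The first describes the iterates while $k\tau$ is bounded. Suppose that $\phi$ is differentiable at $0$. Let $p_m(t)$ solve $\dot p=-Q_m'(p)$ with $p(0)=0$, stopped if it reaches $\pm b$. Put $f_t(x)=p_{m(x)}(t)$ and $k(t)=\lceil t/\tau\rceil$.

**Lemma 4.2.** *Suppose that Assumption 4.1 holds, $\phi$ is differentiable at $0$ and $\rho$ is admissible. Then for every $P$ and $T>0$,*
$$
\sup_{t\le T}\|v^{k(t)}-f_t\|_N^2+\int_0^T\lambda\|s^{k(t)}\|_{\mathcal H}^2\,dt\to0\quad\text{in probability}.
$$

*Proof.* There is a constant $\mu$ such that, for all $m\in[-1,1]$,
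$$
Q_m(a')\ge Q_m(a)+\xi(a'-a)-\mu(a'-a)^2 \tag{4.2}
$$
whenever $\xi$ is a Fréchet subgradient at $a$ and at least one of $a,a'$ lies in $[-b,b]$. Indeed, any kink of $\phi$ at $b$ is convex, so $Q_m+\mu(\cdot)^2$ is convex on $(-b-\iota,b+\iota)$ for large $\mu$. If one of the points lies outside this interval, then $|a-a'|\ge\iota$, and the Lipschitz bound gives (4.2) for $\mu\ge2\Lambda/\iota$.

For almost every $t$, $-\dot p_m(t)$ is a subgradient of $Q_m$ at $p_m(t)$. This remains true after stopping, because the left derivative of $Q_m$ at the stopping point is nonpositive and the right derivative is nonnegative.

Fix $\varepsilon>0$. The curve $t\mapsto f_t$ is Lipschitz in $L^2(P_X)$. Hence there is a step function $t\mapsto h_t\in\mathcal H$ on $[0,T]$, independent of $N$, with $\|h_t-f_t\|_{L^2(P_X)}\le\varepsilon$.

Let $v(t)$ be the linear interpolation of $v(k\tau)=v^k$, and write $k=k(t)$. Then $\dot v=-\xi^k-u^k/\tau$, and the vectors $v(t),v^k,\alpha^k$ lie within $\|r^{k-1}\|_N$ of one another. By (4.2) and (3.2),
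$$
\begin{aligned}
-\langle\xi^k,\alpha^k-f_t\rangle_N&\le\mathbb E_N[Q_y(f_t)-Q_y(\alpha^k)]+\mu\|\alpha^k-f_t\|_N^2,\\
-\langle\dot f_t,v^k-f_t\rangle_N&\le\mathbb E_N[Q_m(v^k)-Q_m(f_t)]+\mu\|v^k-f_t\|_N^2,\\
-\tau^{-1}\langle u^k,v^k-f_t\rangle_N&\le\lambda\|h_t\|_{\mathcal H}^2-\lambda\|s^k\|_{\mathcal H}^2+\tau^{-1}\|u^k\|_N\|h_t-f_t\|_N.
\end{aligned}
$$
By (3.3), replacing $\alpha^k$ and $v^k$ by $v(t)$ on the left costs at most $C(\tau+e_{k-1})$. We add the inequalities and use $Q_y-Q_m=-(y-m)\psi$ to obtain
$$
\frac12\frac d{dt}\|v(t)-f_t\|_N^2+\lambda\|s^k\|_{\mathcal H}^2\le4\mu\|v(t)-f_t\|_N^2+E(t),
$$
where
$$
\begin{aligned}
E(t)={}&C(\tau+e_{k-1})+|\mathbb E_N[(y-m)\psi(s^k)]|+|\mathbb E_N[(y-m)\psi(f_t)]|\\
&+\lambda\|h_t\|_{\mathcal H}^2+\tau^{-1}\|u^k\|_N\|h_t-f_t\|_N.
\end{aligned}
$$
By (3.3) and (3.5),
$$
\int_0^Te_{k(t)-1}\,dt\le C\tau,\qquad \int_0^T\tau^{-2}\|u^{k(t)}\|_N^2\,dt\le C(T+1).
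$$
The second term of $E(t)$ is controlled by (2.2) and (3.5). The third has mean $O(N^{-1/2})$, since $f_t$ is deterministic and bounded. The Cauchy–Schwarz inequality now gives $\mathbb E\int_0^TE(t)\,dt\le C(T+1)\varepsilon+o(1)$.

Since $v(0)=f_0=0$ and $\|v(t)-v^{k(t)}\|_N\le C\sqrt\tau$, the claim follows from Gronwall's inequality on letting $\varepsilon\to0$. ∎

For the converse we must follow the iterates for all time, and we do this through finite models. Fix $m_0\in(0,1)$ and $m_1\in\{\pm1\}$. A *model* consists of:

- a finite set $Z$ with a marked site $1$, and a probability $\pi$ on $Z$ with $0<\pi(z)\le\frac12$;
- a subspace $V\subseteq L^2(\pi)$ containing the constants, with orthogonal projection $\Pi$;
- a self-adjoint positive semidefinite operator $B$ on $V$ that vanishes on the constants.

We put $m(1)=m_1$, and $m(z)=m_0$ at all other sites. Let $W_\delta(t)$ be the closed interval spanned by the values of $-\phi'$ on $(t-\delta,t+\delta)$, and let
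$$
\Phi_\delta(m,t)=\tfrac{1+m}2W_\delta(t)-\tfrac{1-m}2W_\delta(-t)\subseteq[-\Lambda,\Lambda].
$$
A *$\delta$-orbit* is a sequence $a^k\in V$ with $a^0=0$ such that, for some $\tau\in(0,\delta]$ and some $g^k(z)\in\Phi_\delta(m(z),a^k(z))$,
$$
\|a^{k+1}-a^k\|_\infty\le\delta,\qquad \big\|\tau^{-1}(a^{k+1}-a^k)+Ba^k-\Pi g^k\big\|_\infty\le\delta. \tag{4.3}
$$
A model is a *$c$-trap* if there are $\delta>0$ and $Z'\subseteq Z\setminus\{1\}$ with $\pi(Z')\ge c$ such that every $\delta$-orbit satisfies $a^k\le-c$ on $Z'$ for all large $k$. We say that $\phi$ *has traps* if, for some fixed $m_0,m_1$ and $c>0$, there are $c$-traps with $\pi(1)$ arbitrarily small.

**Lemma 4.3.** *Suppose that $\phi$ has traps. Then there are a compact $X\subseteq\mathbb R$, a universal kernel, an atomless distribution with $m(x)\in\{m_0,m_1\}$, and sample sizes $N_l\to\infty$ with the following property. For $N=N_l$ and every admissible $\rho$, with probability at least $\frac12$, we have $\mathcal E(s^k)\ge m_0c/2$ for all large $k$.*

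*Proof.* *The distribution.* Choose $c$-traps $(Z_l,\pi_l,V_l,B_l)$ successively, with tolerances $\delta_l$, so that
$$
\sum_l\pi_l(1)\le\tfrac12,\qquad 2\Lambda\|\Pi_l\|_{\infty\to\infty}\sum_{j>l}\pi_j(1)\le\delta_l/2. \tag{4.4}
$$
Let $X=\prod_lZ_l$, which we identify with a Cantor subset of $\mathbb R$. The product measure $P_X=\bigotimes_l\pi_l$ is atomless. For $x=(z_1,z_2,\dots)$, put $m(x)=m_1$ if some $z_l=1$, and $m(x)=m_0$ otherwise.

*The kernel.* Let $\mathcal V_l$ consist of the functions of $(z_1,\dots,z_l)$ whose sections in $z_l$ belong to $V_l$, and let $\mathcal V_0=\{0\}$. The operator $B_l$ acts on these sections. It vanishes on $\mathcal V_{l-1}\subseteq\mathcal V_l$. Writing $f_l$ for the component of $f\in L^2(P_X)$ in $\mathcal V_l\ominus\mathcal V_{l-1}$, define
$$
\|f\|_{\mathcal H}^2=\sum_l\Big(\omega_l\|f_l\|_{L^2}^2+\frac{\langle B_lf_l,f_l\rangle_{L^2}}{2\lambda_{N_l}}\Big). \tag{4.5}
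$$
We choose $\omega_1,N_1,\omega_2,N_2,\dots$ in this order. The weight $\omega_l$ is so large that, whatever $N_l$ is, the kernel $K_l$ of the $l$-th summand satisfies
$$
K_l(x,x)\le2^{-l}\min\{1,\lambda_{N_1}^2,\dots,\lambda_{N_{l-1}}^2\}.
$$
Then $K=\sum_lK_l$ is continuous and $K(x,x)\le1$. It is universal because $\mathcal H$ contains every function of finitely many coordinates.

*The choice of $N_l$.* Fix $l$ and write $N=N_l$. Below, $o(1)$ refers to $N\to\infty$, uniformly in $k$, in $\rho$ and in all later choices. A *cell* is a set on which $z_1,\dots,z_l$ are fixed. By Chebyshev's inequality, with probability tending to one, each pair of a cell and a label has empirical frequency within $\sqrt\lambda\,(N\lambda)^{-1/4}$ of its probability. We work on this event.

Let $\hat s^k$ be the $L^2$-projection of $s^k$ onto $\mathcal V_l$. Define $a^k\in\mathcal V_l$ by
$$
\langle a^k,h\rangle_{L^2}=\langle v^k,h\rangle_N,\qquad h\in\mathcal V_l.
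$$
By (3.5), $\|s^k\|_\infty\le C/\sqrt\lambda$, $\|s^k-\hat s^k\|_\infty\le C\sqrt\lambda$ and $\|r^k\|_N\le C\sqrt\tau$. Consequently,
$$
\|a^k-s^k\|_\infty+\|a^{k+1}-a^k\|_\infty+\|\alpha^{k+1}-a^k\|_N=o(1). \tag{4.6}
$$

Fix $h\in\mathcal V_l$. If the term containing $B_l$ is removed from (4.5), the remaining norm of $h$ does not depend on $N$. By the Cauchy–Schwarz inequality and (3.5),
$$
2\lambda\langle s^{k+1},h\rangle_{\mathcal H}=\langle B_l\hat s^{k+1},h\rangle_{L^2}+O(\sqrt\lambda).
$$
Testing (3.3) against a basis of $\mathcal V_l$ and using (3.2), we get
$$
\tau^{-1}(a^{k+1}-a^k)=-B_la^k+\Pi_l\tilde g^k+o(1),
$$
where $\tilde g^k$ equals $-\sum_{x_i\in\Omega}\xi_i^{k+1}/(NP_X(\Omega))$ on each cell $\Omega$.

By (4.6), all but $o(N)$ indices satisfy $|\alpha_i^{k+1}-a^k(x_i)|<\delta_l$. For these indices, $-\xi_i^{k+1}\in y_iW_{\delta_l}(y_ia^k(x_i))$. On a cell with $z_1,\dots,z_{l-1}\ne1$, the label probabilities are within $\sum_{j>l}\pi_j(1)$ of those of the model. Hence, by (4.4), every section of $(a^k)$ with $z_1,\dots,z_{l-1}\ne1$ is a $\delta_l$-orbit when $N$ is large.

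Choose such an $N_l>N_{l-1}$, so large that the event above has probability at least $\frac12$ and $\|a^k-s^k\|_\infty\le c/2$. For all large $k$, we then have $s^k\le-c/2$ on the set where $z_l\in Z_l'$ and no coordinate equals $1$. This set has probability at least $c/2$, and $m=m_0>0$ on it. ∎

The first trap uses a critical point that is not a minimizer. The marked site pulls a long chain of sites past this point, one after another.

**Lemma 4.4.** *If Assumption 4.1 holds, $\phi$ is differentiable at $0$ and (iii) fails, then $\phi$ has traps.*

*Proof.* *The profile.* Let $t_1$ be a first zero of some $Q_m'$ that is not a global minimizer. By (4.1), there is $t_2\in(t_1,b)$ with $Q_m(t_2)<\min_{[0,t_1]}Q_m$. Choose $m_0\in(0,m)$ so close to $m$ that this inequality holds for $Q_{m_0}$. Put $m_1=1$ and $F=-Q_{m_0}'$. Then
$$
F(0)>0,\qquad F(t_1)=-(m-m_0)\psi'(t_1)<0.
$$
By Sard's theorem, $Q_{m_0}$ on $[0,t_2]$ has a regular value strictly between $Q_{m_0}(t_2)$ and $\min_{[0,t_1]}Q_{m_0}$. Let $t_*$ be the first point where this value is attained. Then $t_1<t_*<b$, $F(t_*)>0$, and $\int_t^{t_*}F>0$ for $0\le t<t_*$.

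Thus, for some $\theta\in(0,1)$, we have $F(0)>4\theta$, $F(t_*)>4\theta$, $F(t_1)<-4\theta$, and
$$
-\phi'>4\theta\ \text{ on }[0,t_*],\qquad \int_t^{t_*}(F-4\theta)>0\ \text{ for }0\le t<t_*.
$$
Solve $U''=4\theta-F(U)$ with initial value $t_*$ and initial slope zero. Since $\frac12U'^2=\int_U^{t_*}(F-4\theta)$, the solution decreases to $0$ in finite time. Translate it so that it reaches $0$ at the origin, and extend it by constants on both sides.

The resulting $U$ is Lipschitz and nonincreasing, and $U''+F(U)\ge4\theta$ as distributions. A second difference quotient is a local average of $U''$, and $F\circ U$ is uniformly continuous. Hence, for some $\sigma>0$,
$$
\sigma^{-2}\big(U(x+\sigma)-2U(x)+U(x-\sigma)\big)+F(U(x))\ge3\theta,\qquad x\in\mathbb R. \tag{4.7}
$$

*The model.* Let $Z$ consist of a chain $\{1,\dots,n\}$ and two more sites $\ast$ and $\circ$. Put $\pi(\ast)=\frac12$ and $\pi(\circ)=\varepsilon\le\frac14$. Distribute the remaining mass over the chain in the proportions $M:1:\dots:1$, where $M=t_*/(\theta\sigma^2)$. Define
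$$
(Ba)(j)=\sigma^{-2}\sum_{1\le i\le n,\ |i-j|=1}(a(j)-a(i))
$$
on the chain, with an extra factor $1/M$ at $j=1$, and put $Ba=0$ at $\ast$ and $\circ$. Let $\bar a$ be the $\pi$-mean of $a$ over the chain, and set
$$
V=\{a:\ a(\circ)=(1+\kappa)a(\ast)-\kappa\bar a\},\qquad \kappa=\frac{t_1+2}{t_*-t_1}.
$$
The operator $B$ is self-adjoint and positive semidefinite. Its range lies in $V$ because $\overline{Ba}=0$.

The hyperplane $V$ has a normal vector $\nu$ with $\nu(\circ)=1/\varepsilon$, with $|\nu|\le4(1+\kappa)$ elsewhere, and with $|\langle g,\nu\rangle|\le2(1+\kappa)\|g\|_\infty$. Since $\|\nu\|^2\ge1/\varepsilon$, we have
$$
|\Pi g-g|\le8(1+\kappa)^2\varepsilon\|g\|_\infty\quad\text{on }Z\setminus\{\circ\}.
$$
Fix $\varepsilon$, independently of $n$, so that this is at most $\theta$ when $\|g\|_\infty\le\Lambda$.

*The barrier.* Define
$$
\beta_t(1)=\min\{\theta t,t_*\},\qquad \beta_t(j)=U\Big(j\sigma-\frac{\theta t-t_*}{\operatorname{Lip}U}\Big),\quad 2\le j\le n.
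$$
Each coordinate starts at $0$, increases with speed at most $\theta$, and eventually equals $t_*$. We claim that
$$
-(B\beta_t)(j)-Q_{m(j)}'(\beta_t(j))\ge3\theta,\qquad 1\le j\le n. \tag{4.8}
$$
For $j=1$, this follows from the choice of $M$. For $j\ge2$, it follows from (4.7). At $j=2$ we use that $\beta_t(1)$ is at least the value given by the formula with $U$. At $j=n$ we use that $U$ is nonincreasing.

For small $\delta$, every $\delta$-orbit satisfies $a^k\ge\beta_{k\tau}-2\delta$ on the chain. We prove this by induction on $k$. If $a^k(j)\ge\beta_{k\tau}(j)$, the next step loses at most $\delta+\theta\tau\le2\delta$ against the barrier. Otherwise $a^k(j)$ is within $2\delta$ of $\beta_{k\tau}(j)$. Then (4.3), (4.8) and the induction hypothesis at the neighbours give
$$
\tau^{-1}\big(a^{k+1}(j)-a^k(j)\big)\ge3\theta-\theta-o(1)\ge\theta,
$$
where $o(1)$ tends to zero with $\delta$, uniformly in $k$. This completes the induction.

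In the same way, $F(t_1)<-4\theta$ gives $a^k(\ast)\le t_1+\delta$ for all $k$. Therefore, for small $\delta$ and all large $k$,
$$
a^k(\circ)\le(1+\kappa)(t_1+\delta)-\kappa(t_*-2\delta)\le-1.
$$
The model is an $\varepsilon$-trap, and $\pi(1)\to0$ as $n\to\infty$. ∎

The second trap uses a kink at zero. Here a wrong sign sustains itself, and it spreads through a geometrically growing sequence of sets.

**Lemma 4.5.** *If Assumption 4.1 holds and $\phi$ is not differentiable at $0$, then $\phi$ has traps.*

*Proof.* Put $m_1=-1$, and choose $m_0\in(0,1)$ with $(1+m_0)|\phi'(0-)|<(1-m_0)|\phi'(0+)|$. There are $\theta,\sigma>0$ such that, for all small $\delta$,
$$
\max\Phi_\delta(m_0,t)\le-4\theta\quad(-\sigma\le t\le-\delta),\qquad \max\Phi_\delta(-1,t)\le-4\theta\quad(|t|\le\sigma). \tag{4.9}
$$
Set
$$
\Gamma=\Lambda+1,\quad q=\frac{32\Gamma}\theta,\quad \zeta=\min\Big\{\frac12,\frac\theta{2\Gamma q}\Big\},\quad T=\frac\sigma{\Gamma+2\theta},\quad T_j=2^{j-n}T.
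$$
Take $Z=\{1,\dots,n\}$ with $n$ large, $V=L^2(\pi)$, and $\pi\{1,\dots,j\}=(1-\zeta)^{n-j}$. Let $M_j(a)$ be the mean of $a$ on $\{1,\dots,j\}$, and put $D_j(a)=a(j)-M_{j-1}(a)$. Then $M_j=M_{j-1}+\zeta D_j$.

For $j\ge2$, let $\nu_j$ equal $-\zeta$ before $j$, $1-\zeta$ at $j$, and $0$ after $j$. These vectors are orthogonal to each other and to the constants, and $a=M_n+\sum_{j\ge2}D_j\nu_j$. Define $B\nu_j=(q/T_j)\nu_j$.

Consider a $\delta$-orbit with $\delta$ small. Absorb the error in (4.3) into $g^k$. Then $\|g^k\|_\infty\le\Gamma$, and the bounds (4.9) apply to $g^k$ with $-3\theta$ in place of $-4\theta$. Interpolate the orbit linearly in $t=k\tau$. On the $k$-th step,
$$
\dot D_j=-\frac q{T_j}D_j(a^k)+D_j(g^k),\qquad \dot M_j=M_j(g^k)+\zeta\sum_{i>j}\frac q{T_i}D_i(a^k).
$$
Since $\tau q/T_j\le1$ for small $\delta$, the first equation gives $|D_j|\le2\Gamma\min\{t,T_j/q\}$. It follows that, at all times,
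$$
|a-M_j|\le\theta T_j/8\ \text{ on }\{1,\dots,j\},\qquad |M_j-M_{j-1}|\le\theta T_j/16. \tag{4.10}
$$
It also follows that $\dot M_j\le M_j(g^k)+\theta$ for $t\le T_j$. Since $|M_n|\le\Gamma t$, we have $|a|\le\sigma$ for $t\le T$.

We show by induction that $M_j\le-\theta T_j$ at time $T_j$. For $j=1$, (4.9) gives $\dot M_1\le-2\theta$ on $[0,T_1]$. If the claim holds for $j-1$, then $M_j\le-7\theta T_j/16$ at time $T_j/2$. As long as $M_j\le-\theta T_j/4$ and $t\le T_j$, (4.9) and (4.10) give $\dot M_j\le-2\theta$. This proves the claim for $j$.

In particular, $M_n\le-\theta T$ at time $T$. By (4.9) and (4.10), $\dot M_n<0$ whenever $M_n$ is close to $-\theta T$. Hence $M_n\le-\theta T$ and $a\le-\theta T/2$ on $Z$ at all later times. The number $\theta T$ does not depend on $n$, and $\pi(1)=(1-\zeta)^{n-1}\to0$. ∎

*Proof of Theorem 4.1.* (iii) ⇒ (i). For $m>0$, the solution $p_m(t)$ increases to the first zero of $Q_m'$ in $(0,b)$, or to $b$ if there is none. By (iii) and (4.1), $Q_m(p_m(t))$ decreases to $\inf Q_m$. The case $m<0$ is symmetric. For $m=0$ we have $p_0=0$, so the same conclusion holds if $\phi(t)+\phi(-t)\ge2\phi(0)$ for all $t$. By monotone convergence, $R(f_t)\downarrow R^*$.

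Given $\varepsilon>0$, choose $T$ with $R(f_{T-1})\le R^*+\varepsilon$. Lemma 4.2, (3.5) and the law of large numbers give
$$
\int_{T-1}^T\big(J(s^{k(t)})+e_{k(t)-1}\big)\,dt\le R^*+\varepsilon+o_P(1).
$$
Since $J^*\to R^*$, some $j\le\lceil T/\tau\rceil$ satisfies $J(s^j)-J^*+e_{j-1}\le\varepsilon+o_P(1)$. By Lemma 3.1,
$$
\sup_{k\ge\lceil T/\tau\rceil}\big(J(s^k)-J^*\big)\le C\varepsilon+o_P(1).
$$
This proves (i), together with its uniform version.

(i) ⇒ (ii). By (2.2) and (3.5), $R(s^k)-R^*\le J(s^k)-J^*+o_P(1)$, uniformly in $k$. Calibration gives (ii). The same argument gives the uniform version and the statement for general $P$.

(ii) ⇒ (iii). If (iii) fails, then $\phi$ has traps by Lemma 4.4 or Lemma 4.5. Lemma 4.3 provides the required counterexample. ∎

## 5 Examples

### 5.1 Examples on Loss Functions

Let $\phi$ be differentiable at $0$, and put $\chi(t)=\log\big(\phi'(-t)/\phi'(t)\big)$ on $(0,b)$. This is the logit of the inverse link in [16]. The derivative $Q_m'(t)$ has the sign of $\chi(t)-\log\frac{1+m}{1-m}$, which gives three simple tests.

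- Condition (iii) holds if $\max\{\chi,0\}$ is nondecreasing.
- Condition (iii) fails if $\chi$ attains a positive maximum and later takes a smaller value.
- If $\chi\ge0$, then $\phi(t)+\phi(-t)\ge2\phi(0)$ for all $t$.

Every loss in the following table satisfies Assumption 4.1. The words "all $P$" mean that $P(m(x)=0)>0$ is allowed.

| Loss | $\phi(t)$ | $\chi(t)$ | Algorithm 1 consistent |
|---|---|---|---|
| Sigmoid | $1-\tanh t$ | $0$ | yes, all $P$ |
| Truncated hinge, $a>2$ | $\min\{(1-t)_+,a\}$ | $0$ | yes, all atomless $P$ |
| Savage [13] | $(1+e^{2t})^{-2}$ | $2t$ | yes, all $P$ |
| $L_3$ of [15] | $\log(1+(1-t)_+)$ | $\log\frac{2-t}{2+t}$ | yes |
| Loss of [7] | $1-e^{-(1-t)_+^2/a^2}$ | $\log\frac{1+t}{1-t}-\frac{4t}{a^2}$ | yes |
| Bounded exponential, $a>0$ | $1-\exp(-ae^{-t})$ | $2t-2a\sinh t$ | exactly when $a\ge1$ |
| $L_2$ of [15] | $(\min\{2-t,2-2t\})_+$ | kink at $0$ | no |

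**Remark 5.1.** Theorem 4.1 does not cover the soft-margin 0-1 loss or the ramp loss $\min\{(1-t)_+,1\}$, for which zero is already a stationary point in the limiting sense. It also leaves open the truncation levels $1<a\le2$. The counterexamples use specially constructed kernels, so a loss that violates (iii) may still be consistent for a particular kernel.

### 5.2 Example on Gradient Descent

We finally show that the positive part of Theorem 4.1 fails for gradient descent in $\mathcal H$, even with a Gaussian kernel and noise-free labels.

**Proposition 5.2.** *Let $\phi$ be the sigmoid loss or the truncated hinge loss with $a=3$, and let $K(x,x')=e^{-(x-x')^2}$ on $[-1,1]$. There is a distribution with a density and noise-free labels such that, with probability tending to one, all iterates of*
$$
f^0=0,\qquad f^{k+1}=f^k-\theta_k\nabla J(f^k),\qquad 0<\theta_k\le5\cdot10^{-4},
$$
*satisfy $\mathcal E(f^k)\ge2\cdot10^{-4}$. At a kink of $\phi$, any value between the one-sided derivatives may be used.*

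*Proof.* Put $\zeta=10^{-3}$ and $w=-\phi'\in[0,1]$. Let $I_+,I_-,I_0$ be the intervals of radius $\zeta/10$ centred at $0.1,-0.1,0.5$, with labels $+1,-1,-1$. Give $I_0$ mass $\zeta/5$ and divide the rest equally between $I_+$ and $I_-$, uniformly on each interval. With probability tending to one, the sample counts satisfy
$$
n_0\le\tfrac\zeta2(n_++n_-),\qquad |n_+-n_-|\le\zeta(n_++n_-).
$$

Each iterate has the form $f=\sum_iy_ia_iK(x_i,\cdot)$ with $a_i\ge0$. Let $a_+,a_-,a_0$ be the sums of the coefficients over the three intervals. One step multiplies these sums by $\kappa=1-2\lambda\theta_k$, which lies in $[\frac12,1]$ for large $N$. It then adds $\theta_kF_+,\theta_kF_-,\theta_kF_0$, where each $F$ is the sum of $w(y_if(x_i))/N$ over the corresponding interval.

Put $M=a_++a_-$ and $D=a_+-a_-$. We prove by induction that
$$
|D|\le2\zeta M,\qquad a_0\le\zeta M/2. \tag{5.1}
$$
The kernel is 1-Lipschitz in each variable. Under (5.1), the margin $yf(x)$ on $I_\pm$ is therefore within $0.7\zeta M$ of
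$$
\tfrac12(1-e^{-0.04})M\pm\tfrac12(1+e^{-0.04})D.
$$
In particular, it lies in $[0.016M,0.023M]$. Similarly, $f\ge0.07M$ on $I_0$.

For both losses, every weight $w(yf(x))$ on $I_0$ is thus at most every weight on $I_\pm$. Hence $F_0\le\frac\zeta2(F_++F_-)$, which preserves the second inequality in (5.1). For the bound $D\le2\zeta M$, there are three cases.

- If $M\le1$, all weights on $I_\pm$ lie in $[1-0.023^2,1]$. Hence $F_+-F_-\le2\zeta(F_++F_-)$.
- If $M>1$ and $D\ge\zeta M$, the margins on $I_+$ exceed those on $I_-$. Hence $F_+/n_+\le F_-/n_-$, and $F_+-F_-\le\zeta(F_++F_-)$.
- If $M>1$ and $D<\zeta M$, the new value of $D$ is at most $\kappa\zeta M+\theta_k\le2\kappa\zeta M$.

In each case the bound is preserved. The argument for $-D$ is symmetric. Thus (5.1) always holds, and every iterate predicts $+1$ on $I_0$. ∎

On the same data, with the same objective and initial value, Algorithm 1 approaches the global minimum of Optimization (2.1), and its classification error tends to zero by Theorem 4.1.
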